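# The Asymptotic Variance of Non-Reversible Parallel Tempering on Fine Temperature Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering is usually assessed through proxies, such as the expected squared jumping distance or the round trip rate. This paper computes the asymptotic variance itself. The algorithm considered has deterministic even-odd swaps, reversible within-temperature kernels and independent sampling at the hottest level. On any ladder, the variance is at most an explicit multiple of a *resistance*, the minimum of a quadratic functional of functions of a single replica. Suppose further that the ladder has $n$ steps, adjacent log-density ratios oscillate by at most $\kappa/n$, and swap rejection rates are at least $1/(\kappa n)$. Then, once $n\ge C\kappa^{24}$, the variance equals the resistance up to relative error $O(\kappa^2n^{-1/6})$. The constants are absolute, and no mixing is assumed below the hottest level. When local moves mix within regions but cannot leave them, the fine-ladder limit for regional observables has a closed form, which gives the exact price of failing to preserve regional weights.

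## 1 Introduction

Suppose that an expectation under a multimodal density $\pi$ is estimated by parallel tempering (PT) [Geyer, 1991]. The accuracy of a long run is governed by the asymptotic variance of the cold chain. This depends on the auxiliary targets, their spacing and the local kernels, all coupled through a system of many interacting replicas.

One way for PT to fail is that a mode loses its mass when heated [Woodard et al., 2009b]. This motivated the weight-preserving targets of Tawn et al. [2020]. For such targets, with product structure in each region, Tawn and Roberts [2018] optimise the expected squared jumping distance in temperature, extending Atchadé et al. [2011]. That criterion concerns a single swap, and does not say how accurately the regional probabilities are estimated.

For the non-reversible scheme of Okabe et al. [2001], Syed et al. [2022] show that the round trip rate tends to $1/(2+2\Lambda)$ as the ladder is refined, where $\Lambda$ is the communication barrier. Surjanovic et al. [2024] prove uniform ergodicity and a central limit theorem. Both papers assume *efficient local exploration*: each local move renews the energy independently. This fails when local moves are confined to modes with different energy distributions. Spectral gap bounds avoid that assumption [Woodard et al., 2009a; Lee and Shen, 2023; Son, 2026; Rudzis, 2026], but do not determine the variance. Variance formulae have been given for two-state kinetic models with fast exchange [Rosta and Hummer, 2009], and bounds for multimodal sequential Monte Carlo by Paulin et al. [2019].

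This paper identifies the variance of non-reversible PT on fine ladders with bounded log-density ratios, for arbitrary reversible local kernels and every square-integrable observable. To my knowledge it is the first such formula that needs no model of the local dynamics. The number of levels required is polynomial in a regularity parameter of the ladder, even when the algorithm mixes exponentially slowly. The sharp result does not cover coarse ladders, such as those tuned to acceptance rate $0.234$.

The proof uses forward and backward martingales [Kipnis and Varadhan, 1986; Lyons and Zheng, 1988] and an expansion by degree [Hoeffding, 1948], as in the study of particle systems [Landim et al., 2004]. General variance comparisons and variational formulae appear in Maire et al. [2014] and Huang and Mao [2020]. Applied to PT, these involve functions of all the replicas. The new step is the reduction to one replica.

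Section 2 defines the algorithm. Section 3 contains the main result, Theorem 1, and two corollaries for regional targets. Section 4 concludes, and the Appendix proves the lemmata.

## 2 The Non-Reversible PT Algorithm

Let $\pi_0=\pi,\pi_1,\dots,\pi_n$ be positive probability densities on a standard Borel space $\mathcal X$, ordered from cold to hot, and put $h_i=\pi_i/\pi_{i-1}$. Let $P_i$ be any $\pi_i$-reversible Markov kernel, subject only to $P_n(x,\cdot)=\pi_n$.

*Swap $i$* proposes to exchange the state $x$ at level $i$ with the state $y$ at level $i-1$. It is accepted with probability
$$\alpha_i(x,y)=\min\{1,h_i(y)/h_i(x)\}.$$
Its stationary rejection rate is
$$r_i=\tfrac12\iint|h_i(x)-h_i(y)|\,\pi_{i-1}(dx)\pi_{i-1}(dy).$$

**Definition 1 (Non-Reversible PT).** One iteration consists of four *layers*:

1. apply $P_i$ at every level;
2. attempt all odd-numbered swaps;
3. apply $P_i$ at every level;
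4. attempt all even-numbered swaps.

The invariant distribution is $\Pi=\bigotimes_i\pi_i$.

No relation between the $\pi_i$ is imposed. Power tempering is included, and so is the following choice of Tawn and Roberts [2018].

**Definition 2 (Regionally Weight-Preserved Targets).** Given a partition $\mathcal X=\bigsqcup_{k=1}^KA_k$ with $w_k=\pi(A_k)>0$, the target at inverse temperature $\beta$ has density $w_k\pi(x)^\beta/\int_{A_k}\pi^\beta$ on $A_k$.

## 3 The Variance of the PT Algorithm

Write $L^2_0(\pi_i)$ for the centred square-integrable functions. Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 3 (Asymptotic Variance).** Let $X_t$ be the cold state after iteration $t$ of the stationary algorithm. For $f\in L^2_0(\pi)$,
$$\sigma^2(f)=\limsup_{N\to\infty}\frac1N\operatorname{Var}\sum_{t=1}^Nf(X_t).$$

### 3.1 The Resistance Formula

For $g\in L^2_0(\pi_i)$, define the swap cost
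$$\rho_i(g)=\frac12\iint|h_i(x)-h_i(y)|\,(g(x)-g(y))^2\,\pi_i(dx)\pi_i(dy).$$
For $a,b\in L^2_0(\pi_i)$, define the local cost
$$D_i(a,b)=\frac12\Big\langle a+b,\frac{I-P_i}{I+P_i}(a+b)\Big\rangle+\frac12\Big\langle a-b,\frac{I+P_i}{I-P_i}(a-b)\Big\rangle .$$
Both terms are spectral integrals with values in $[0,\infty]$. Note that $D_n(a,0)=\|a\|^2$.

**Definition 4 (Resistance).** A *flux* for $f$ is a sequence $g_i\in L^2_0(\pi_i)$, $0\le i\le n$, with $g_0=f$ and $h_ig_i\in L^2(\pi_{i-1})$ for $i\geq1$. With the convention $h_{n+1}g_{n+1}=0$, its energy is
$$\mathcal E(g)=\sum_{i=1}^n\rho_i(g_i)+\sum_{i=0}^nD_i(g_i,\,h_{i+1}g_{i+1}).$$
The *resistance* $\mathcal R(f)$ is the infimum of $\mathcal E(g)$ over all fluxes for $f$.

The signed measure $g_i\pi_i$ can be viewed as a current through swap $i$. The current $f\pi$ enters at the cold level and must be absorbed by the local kernels on its way to the hot level.

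**Theorem 1 (Variance of Non-Reversible PT).** *For the algorithm of Definition 1 and every $f\in L_0^2(\pi)$, the following hold.*

*(i) If $B=\prod_{i=1}^n\int\pi_i^2/\pi_{i-1}$ is finite, then*
$$\sigma^2(f)\le\Big(1+\sqrt{2(B^2-1)}\Big)^2\,\mathcal R(f).$$

*(ii) There are absolute constants $C_0$ and $C$ with the following property. Suppose that $\kappa\ge1$, that $n\ge C_0\kappa^{24}$, and that*
$$\sup_{x,y}\log\frac{h_i(x)}{h_i(y)}\le\frac\kappa n,\qquad r_i\ge\frac1{\kappa n}\qquad(1\le i\le n).\tag{1}$$
*Then $\mathcal R(f)<\infty$ and*
$$|\sigma^2(f)-\mathcal R(f)|\le C\kappa^2n^{-1/6}\,\mathcal R(f).$$

**Remark 1.** The kernels $P_0,\dots,P_{n-1}$ may depend on $n$, be reducible or periodic, or equal the identity. They do not enter the relative error.

**Remark 2.** Consider the $d$-dimensional product setting of Tawn and Roberts [2018], with bounded, non-constant marginal log-densities and spacings of order $1/n$. Then $\log B=O(d/n)$, so the factor in (i) tends to one when $n/d\to\infty$. For $n\ge d$, condition (1) holds with $\kappa=O(d)$.

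**Proof of Theorem 1.** Run the stationary algorithm for all times in $\mathbb Z$. Each layer splits into independent *cells*: local moves, swaps and idle levels. A local cell has input $x$ and output $x'$. A swap cell has input $(x,y)$, output $(x',y')$ and acceptance indicator $\xi$, with the hotter level listed first.

Extend $\sigma$ to centred square-integrable functionals of finitely many layers, by summing their shifts by whole iterations. It is a seminorm. Write $F\equiv G$ if $\sigma(F-G)=0$. Any summand may be shifted by whole iterations without changing the equivalence class.

A functional of one layer is a *forward difference* if it has mean zero given the layer's input. It is a *backward difference* if it has mean zero given the output. Two facts will be used repeatedly.

- For a sum of forward differences, one from each layer of an iteration, $\sigma^2$ is the sum of their second moments. The same holds for backward differences. This is martingale orthogonality.
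- Every layer is reversible, so the process is invariant under time reflection about a swap layer. Reflection preserves $\sigma$, exchanges inputs with outputs, and exchanges the two kinds of difference.

The argument consists of five lemmata, all proved in the Appendix.

**Lemma 1 (Swap Cost).** *For $g\in L^2_0(\pi_i)$, let $G=\iint g(x)^2|h_i(x)-h_i(y)|\,\pi_i(dx)\pi_i(dy)$. Then*
$$\tfrac12\|g\|^2\iint|h_i(x)-h_i(y)|\,\pi_i(dx)\pi_i(dy)\le G\le\rho_i(g)\le2G .$$

For a flux $g$, put $\omega_i(x,y)=g_i(x)(h_i(y)-1)$. Let $\Omega$ and $\Omega'$ be the sums of the $\omega_i$ over the swaps of one iteration, evaluated at inputs and outputs respectively.

**Lemma 2 (Martingale Decomposition).** *If $B$ and $\mathcal E(g)$ are finite, then*
$$2f\equiv M^++M^-+\Omega+\Omega',$$
*where $M^+$ is a sum of forward differences, $M^-$ is a sum of backward differences, and $\sigma^2(M^\pm)=\mathcal E(g)$.*

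**Lemma 3 (Displaced Replicas).** *Under the same conditions, $\sigma^2(\Omega)=\sigma^2(\Omega')\le2(B^2-1)\mathcal E(g)$.*

Part (i) follows from these two lemmata by the triangle inequality. For (ii), the flux is chosen to make $M^+$ and $M^-$ nearly equivalent.

**Lemma 4 (A Balanced Flux).** *Under the hypotheses of (ii), there is a flux of finite energy for which the decomposition in Lemma 2 can be chosen to satisfy*
$$M^--M^+\equiv\sum_{i=1}^n\big[\psi_i(x,y)-\psi_i(x',y')\big].\tag{2}$$
*Here the $i$th term is evaluated on swap $i$, $\|\psi_i\|\le C(\kappa/n)\|g_i\|$, and $\psi_i$ integrates to zero against $\pi_i$ in either variable.*

**Lemma 5 (Pair Currents).** *Under the hypotheses of (ii), let $\psi_i$ be any square-integrable functions that integrate to zero against $\pi_i$ in either variable. Then the right side of (2) has seminorm at most $C\kappa^{1/2}n^{1/3}(\sum_i\|\psi_i\|^2)^{1/2}$.*

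Put $\delta=\kappa/n$. Under (1), $e^{-\delta}\le h_i\le e^\delta$. Hence $B^2-1\le C\kappa^2/n$, and Lemma 1 gives
$$\sum_{i=1}^n\|g_i\|^2\le C\kappa n\sum_{i=1}^n\rho_i(g_i).\tag{3}$$
For the flux of Lemma 4 it follows that $\sum_i\|\psi_i\|^2\le C\kappa^3\mathcal E(g)/n$. Lemmata 2, 3 and 5 then give
$$\sigma(f-M^+)\le C\kappa^2n^{-1/6}\,\mathcal E(g)^{1/2}.$$
For $C_0$ large the coefficient is below one, so
$$\sigma(f)\ge(1-C\kappa^2n^{-1/6})\,\mathcal E(g)^{1/2}\ge(1-C\kappa^2n^{-1/6})\,\mathcal R(f)^{1/2}.$$
Part (i) supplies the matching upper bound. ∎

### 3.2 Regional Targets

Fix a partition $A_1,\dots,A_K$ into regions of positive mass, and let $E_i$ be conditional expectation given the region under $\pi_i$. For $f$ constant on regions, define
$$\mathcal R_{\rm reg}(f)=\inf_g\Big\{\sum_{i=1}^n\rho_i(g_i)+\sum_{i=0}^nD_i\big(g_i,E_i(h_{i+1}g_{i+1})\big)\Big\},$$
where the infimum is over fluxes that are constant on regions. This is a quadratic problem in at most $nK$ variables.

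**Corollary 1.** *Assume the hypotheses of Theorem 1(ii). Suppose each $P_i$ commutes with $E_i$ and $\|P_i(I-E_i)\|\le1-\gamma$, where $\gamma>0$. Then for centred $f$ constant on regions,*
$$|\sigma^2(f)-\mathcal R_{\rm reg}(f)|\le C\Big(\kappa^2n^{-1/6}+\frac{\kappa^3}{\gamma n}\Big)\mathcal R_{\rm reg}(f).$$

The rates of movement between regions are arbitrary here, so modes may leak into one another or merge as the temperature rises.

*Proof.* The cost $D_i$ splits over the ranges of $E_i$ and $I-E_i$. On the second range, $D_i(a,b)$ lies between $\gamma/2$ and $2/\gamma$ times $\|a\|^2+\|b\|^2$.

For a flux constant on regions, $\|(I-E_i)(h_{i+1}g_{i+1})\|\le C\delta\|g_{i+1}\|$. By (3),
$$\mathcal R\le\big(1+C\kappa^3/(\gamma n)\big)\mathcal R_{\rm reg}.$$

Conversely, for any flux put $\bar g_i=E_ig_i$. Then $E_i(h_{i+1}\bar g_{i+1})=E_i(h_{i+1}g_{i+1})$, and for $t>0$,
$$\rho_i(\bar g_i)\le(1+t)\rho_i(g_i)+(1+1/t)\,C\delta\,\|g_i-\bar g_i\|^2 .$$
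Taking $t=2C\delta/\gamma$ gives $\mathcal R_{\rm reg}\le(1+t)\mathcal R$. Now apply Theorem 1. ∎

Next fix a path of targets $\pi_{(\beta)}$, $\beta_*\le\beta\le1$, ending at $\pi$. Put $V_\beta=\partial_\beta\log\pi_{(\beta)}$ and $w_k(\beta)=\pi_{(\beta)}(A_k)$. For independent $X,Y\sim\pi_{(\beta)}$, define
$$\lambda_{jm}(\beta)=\tfrac12\,\mathbb E\big[|V_\beta(X)-V_\beta(Y)|\;\big|\;X\in A_j,\,Y\in A_m\big],\qquad\lambda=\sum_{j,m}w_jw_m\lambda_{jm}.$$
The communication barrier is $\Lambda=\int\lambda\,d\beta$.

**Corollary 2.** *Suppose that:*

- *$V_\beta$ is bounded and continuous in $\beta$ in the supremum norm, and $\lambda(\beta)>0$ for all $\beta$;*
- *the ladders $1=\beta_0>\dots>\beta_n=\beta_*$ have spacings between fixed positive multiples of $1/n$;*
- *for $i<n$, the kernel $P_i$ never leaves a region and $\|P_i(I-E_i)\|\le1-\gamma_n$, where $n\gamma_n\to\infty$.*

*Let $f$ be centred and equal to $f_k$ on $A_k$, and set $\phi_k(\beta)=f_kw_k(1)/w_k(\beta)$. Then*
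$$\lim_{n\to\infty}\sigma^2(f)=\sum_kw_k(\beta_*)\phi_k(\beta_*)^2+\int_{\beta_*}^1\sum_{j,m}w_jw_m\lambda_{jm}\,(\phi_j-\phi_m)^2\,d\beta .\tag{4}$$

*Proof.* Uniformly in $i$ and $x$,
$$h_i=1-(\beta_{i-1}-\beta_i)V_{\beta_i}+o(1/n).$$
Thus (1) holds with a fixed $\kappa$ for large $n$. For $i<n$ and $a,b$ constant on regions, $D_i(a,b)$ is zero if $a=b$ and infinite otherwise. Hence the only flux of finite cost in $\mathcal R_{\rm reg}$ has $g_i=\phi_k(\beta_i)$ on $A_k$. Its cost is $\|g_n\|^2+\sum_i\rho_i(g_i)$, which converges to (4) by Riemann summation. Apply Corollary 1. ∎

**Remark 3.** Put $\lambda_k=\sum_mw_m\lambda_{km}$. By the argument of Lemma 1, $\lambda_k\ge\lambda/2$, and the integrand in (4) lies between two and four times
$$\sum_k\lambda_k(\beta)\,\frac{f_k^2\,w_k(1)^2}{w_k(\beta)} .$$
This is a two-sided form of the obstruction found by Woodard et al. [2009b].

**Remark 4.** For the targets of Definition 2, $\phi_k=f_k$, and (4) becomes
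$$\operatorname{Var}_\pi(f)+\sum_{j,m}w_jw_m(f_j-f_m)^2\int\lambda_{jm}\,d\beta .$$
This is always at least $(1+\Lambda)\operatorname{Var}_\pi(f)$. It equals $(1+2\Lambda)\operatorname{Var}_\pi(f)$ when all the $\lambda_{jm}$ agree.

However, no bound in terms of $\Lambda$ alone holds in the other direction. With two regions the variance ratio is $1+2\int\lambda_{12}$. If the second region is flat, then $\lambda_{22}=0$ and $\lambda_{11}\le2\lambda_{12}$, so the ratio is at least $1+\Lambda/w_1$. Acceptance rates can therefore overstate efficiency by an arbitrarily large factor, even when weights are preserved exactly.

## 4 Conclusion and Further Work

On ladders satisfying the hypotheses of Theorem 1(ii), the variance of non-reversible PT is determined by a convex problem over functions of one replica. The path and the local kernels can thus be compared through a single objective. In the setting of Corollary 2 the spacing drops out of the limit. What remains are the regional weights and the pairwise barriers between regions.

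The exponents in Theorem 1(ii) have not been optimised. It remains open whether the lower bound holds as soon as $B$ is close to one and the oscillations of $\log h_i$ are small. Extensions of the sharp result to unbounded log-density ratios and to non-reversible local kernels are also not proved here.

## 5 Appendix

### 5.1 Proof of Lemma 1

Drop the index $i$, and put $A=\{h\le t\}$ and $k_t(x,y)=(1_A(x)-1_A(y))^2$. Since $g$ is centred,
$$\tfrac12\iint k_t\,(g(x)-g(y))^2=\iint k_t\,g(x)^2+2\Big(\int_Ag\Big)^2 .$$
Integrating over $t$ gives $\rho\ge G$, because $\int k_t\,dt=|h(x)-h(y)|$. The bound $\rho\le2G$ follows from $(a-b)^2\le2a^2+2b^2$. Finally, the triangle inequality gives, for every $x$,
$$\iint|h(y)-h(z)|\,\pi_i(dy)\pi_i(dz)\le2\int|h(x)-h(y)|\,\pi_i(dy).$$
This proves the remaining bound. ∎

### 5.2 Proof of Lemma 2

**Local cells.** If $D_i(a,b)<\infty$, then
$$a(x)-b(x')=m^++m^-,\qquad\|m^+\|^2+\|m^-\|^2=D_i(a,b),\tag{5}$$
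where $m^+$ is a forward and $m^-$ a backward difference. To see this, first suppose that $a=u-P_iv$ and $b=P_iu-v$ for some $u,v\in L^2_0(\pi_i)$. Take
$$m^+=v(x')-P_iv(x),\qquad m^-=u(x)-P_iu(x').\tag{6}$$
The norm identity follows from $a+b=(I+P_i)(u-v)$ and $a-b=(I-P_i)(u+v)$.

In general, apply this construction on the spectral subspace for $[-1+\epsilon,1-\epsilon]$. As $\epsilon\to0$ the differences converge in $L^2$, because $D_i(a,b)$ is finite. On the eigenspaces for $\pm1$, finiteness forces $a=\pm b$, so these components contribute nothing to either identity in (5).

**Swap cells.** Drop the index $i$ and write $h^\vee=\max\{h(x),h(y)\}=h(y)/\alpha(x,y)$. For a function $q(x,y)$, put
$$q^+=q(x,y)\big(h(y)-\xi h^\vee\big),\qquad q^-=q(x',y')\big(h(y')-\xi h^\vee\big).$$
These are forward and backward differences respectively, the latter by detailed balance. Their norms are
$$\|q^\pm\|^2=\iint q^2\,(h(x)-h(y))_+\,\pi_i(dx)\pi_i(dy).\tag{7}$$
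Take $q=g(y)-g(x)$, so that $\|q^\pm\|^2=\rho_i(g)$. Checking the cases $\xi=0$ and $\xi=1$ gives
$$h(y)q(x,y)+h(y')q(x',y')=q^++q^-,\qquad q^--q^+=\xi\,q(x,y)\,|h(x)-h(y)|.\tag{8}$$

**Rays.** Start at a recording time and follow consecutive layers: the local move at level $0$, swap $1$, the local move at level $1$, swap $2$, and so on, ending with the local move at level $n$. Call this sequence of cells the *outgoing ray*. Along it, $f$ telescopes into the terms
$$g_i(x)-(h_{i+1}g_{i+1})(x')\quad\text{at local cell }i,$$
$$\big[h_i(y)g_i(y)-h_i(y')g_i(x')\big]+\omega_i(x',y')\quad\text{at swap }i.$$
The cold level is idle in the even swap layer. Reflection about that layer therefore gives a second expression for $f$, along an *incoming ray*.

Add the two expressions and shift all terms into one iteration. Each of the two local cells at each level is used once, and is decomposed by (5) or its reflection. At swap $i$, the bracket and its reflection sum to $q^++q^-$ by (8). Cells within a layer are independent, so the forward terms have total second moment $\mathcal E(g)$, as do the backward terms. ∎

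### 5.3 Proof of Lemma 3

By reflection it suffices to treat $\Omega'$. The key point is that the outgoing ray moves at the maximal speed. A disturbance left behind it can never catch it up.

For each cell of the ray, define $a$ and $a'$ by
$$a=g_i(x),\quad a'=(h_{i+1}g_{i+1})(x')\qquad\text{at local cell }i,$$
$$a=h_i(y)g_i(y),\quad a'=h_i(y')g_i(x')\qquad\text{at swap }i.$$
Both are centred, and $a-a'=m^++m^-$ for a forward and a backward difference. For local cells this is (5). For swaps, take $m^+=q_1^+$ and $m^-=-q_2^-$, where $q_1=g_i(y)$ and $q_2=g_i(x)$. By (7) and Lemma 1, the totals $e^\pm=\sum\|m^\pm\|^2$ along the ray satisfy $e^++e^-\le\mathcal E(g)$.

Since $m^+\perp a$ and $m^-\perp a'$,
$$\|a\|^2-\|a'\|^2=\|m^-\|^2-\|m^+\|^2 .$$
At a local cell, $\|a'\|$ equals the next cell's $\|a\|$. At swap $i$ it is larger by the factor $\|h_i\|_{L^2(\pi_{i-1})}$. The last cell has $a'=0$, so backward induction gives $\|a'\|^2\le Be^-$ throughout.

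Now define a weight $W$ along the ray, depending only on levels colder than the current cell. Start with $W=1$. Given $W$ at the input of a layer, let $W'$ be its conditional expectation given the output. The next weight is $W'$ after a local cell, and $W'h_i(y')$ after swap $i$.

Every weight has mean one. Its second moment can increase only at swaps, where independence makes the factor $\int\pi_i^2/\pi_{i-1}$. Hence
$$\|W-1\|^2\le B-1,\qquad\sum\|W-W'\|^2=\sum\big(\|W\|^2-\|W'\|^2\big)\le B-1 .$$

Telescope $a(W-1)$ along the ray. It starts and ends at zero. Its next value is $a'(W'-1)$ after a local cell, and $a'(W'-1)+\omega_i(x',y')$ after swap $i$. Therefore
$$\Omega'\equiv\sum m^+(W-1)+\sum\big[m^-(W-1)+a'(W-W')\big].$$
The first sum consists of forward differences and the second of backward differences. The two parts of each bracket are orthogonal.

Shift all terms into one iteration, and compare two terms of the same sum that lie in the same layer. The term with the hotter ray cell is centred in that cell, and the other does not depend on that cell. They are therefore orthogonal. Thus
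$$\sigma(\Omega')\le\sqrt{(B-1)e^+}+\sqrt{(B-1)(1+B)e^-}\le\sqrt{2(B^2-1)\mathcal E(g)} .\qquad∎$$

### 5.4 Proof of Lemma 4

Define an operator on $L^2_0(\pi_i)$ by
$$H_ig(x)=\int|h_i(x)-h_i(y)|\,(g(x)-g(y))\,\pi_i(dy).$$
It is self-adjoint, $\langle g,H_ig\rangle=\rho_i(g)$, and $\|H_i\|\le C\delta$.

We seek $u_i,v_i\in L^2_0(\pi_i)$ such that, with $s_i=u_i+P_iv_i$ and $t_i=P_iu_i+v_i$,
$$g_i=u_i-P_iv_i,\qquad h_{i+1}g_{i+1}=P_iu_i-v_i,\qquad t_{i-1}=s_i+H_ig_i+\text{const}.\tag{9}$$
The first two equations are required for $0\le i\le n$, and the third for $1\le i\le n$.

We show by downward induction that every $g_i$ extends to a solution on levels $i,\dots,n$ with $s_i=Z_ig_i$, where $Z_i$ is bounded, self-adjoint, positive and invertible. At level $n$, take $u_n=g_n$, $v_n=0$ and $Z_n=I$.

For the inductive step, let $Rb=b/h_i$. This is an isomorphism from $L^2_0(\pi_{i-1})$ to $L^2_0(\pi_i)$, with adjoint $R^*s=s-\pi_{i-1}(s)$. The third equation in (9) reads
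$$t_{i-1}=Z(h_ig_i),\qquad Z=R^*(Z_i+H_i)R.$$
The operator $\Gamma=(Z-I)(Z+I)^{-1}$ has norm less than one. Writing $P=P_{i-1}$, the equations at level $i-1$ become
$$v_{i-1}=\Gamma Pu_{i-1},\qquad g_{i-1}=(I-P\Gamma P)u_{i-1}.$$
They are solvable, with $Z_{i-1}=(I+P\Gamma P)(I-P\Gamma P)^{-1}$. This completes the induction. Taking $g_0=f$ gives a flux of finite energy.

Use the differences (6). The outgoing local cell at level $i$ contributes $s_i(x)-t_i(x')$ to $M^--M^+$, and the incoming cell contributes $t_i(x)-s_i(x')$. Assign each of these terms to the adjacent swap layer. Terms at idle levels cancel, while swap $i$ collects
$$s_i(x')-s_i(x)+t_{i-1}(y')-t_{i-1}(y)=\xi\big(H_ig_i(x)-H_ig_i(y)\big).$$
Adding $q^--q^+$ from (8) gives (2), with the antisymmetric function
$$\psi_i(x,y)=\tfrac12\Big[(g_i(y)-g_i(x))\,|h_i(x)-h_i(y)|-H_ig_i(y)+H_ig_i(x)\Big].$$
The norm bound and the vanishing integrals follow from the definition of $H_i$. ∎

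### 5.5 Proof of Lemma 5

It suffices to treat the swaps of one parity. Let $S$ be their layer operator, $S'$ the other swap layer, and $P=\bigotimes_iP_i$. For $F\in L^2(\Pi)$, write
$$[F]=\sigma\big(F(\text{input})-F(\text{output})\big),$$
evaluated on an $S$-layer. We first bound $[F]$ with a constant exponential in $\kappa$, and then remove the exponential by iteration.

**Step 1: a crude bound.** We show that
$$[F]\le e^{C\kappa}\sqrt n\,\|F\|.\tag{10}$$
Let $\Delta_j$ be the identity minus integration over coordinate $j$. Then $P$ commutes with $\Delta_j$, and $\Delta_nP=0$.

Consider a swap between levels $j$ and $j'$ in either swap layer, say $S$. Let $\tilde G$ result from applying all the other swaps of that layer to a function $G$. Let $\tilde G^{\rm ex}$ be $\tilde G$ with the two coordinates exchanged. Then
$$SG=\tilde G^{\rm ex}+(1-\alpha)(\tilde G-\tilde G^{\rm ex}).$$
By (1),
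$$\|\Delta_jSG\|\le e^{\delta/2}\|\Delta_{j'}G\|+\sqrt{(e^\delta-1)\nu},\qquad\nu=\mathbb E\big[\alpha(1-\alpha)(\tilde G-\tilde G^{\rm ex})^2\big].$$
Given the input, the acceptance indicators are independent, and $\nu$ is the mean conditional variance explained by one of them. So the $\nu$'s of a layer sum to at most $\|G\|^2-\|SG\|^2$. At an idle level, $\|\Delta_jSG\|\le\|\Delta_jG\|$.

Let $U$ be the transition operator of $n+2$ iterations, starting at any layer. Follow coordinate $j$ along the trajectory on which every swap is accepted. Within that time it reaches level $n$ and is refreshed. Each swap lies on two such trajectories. The Cauchy–Schwarz inequality and the Efron–Stein inequality $\operatorname{Var}G\le\sum_j\|\Delta_jG\|^2$ give, for centred $F$,
$$\|UF\|^2\le\sum_j\|\Delta_jUF\|^2\le e^{C\kappa}\big(\|F\|^2-\|UF\|^2\big).$$
Hence $\|UF\|\le(1-e^{-C\kappa})\|F\|$. Summing autocovariances proves (10).

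**Step 2: two martingale bounds.** The function $(I+S)Y$ at the input minus the same function at the output equals
$$\big(Y(\text{input})-SY(\text{output})\big)-\big(Y(\text{output})-SY(\text{input})\big).$$
This is a backward difference minus a forward difference, each with second moment $\langle Y,(I-S^2)Y\rangle$. Therefore
$$[(I+S)Y]^2\le8\langle Y,(I+S)Y\rangle .\tag{11}$$

Put $T=SPS'P$. Conditioning through the next four layers shows that $F-TF$ at the output is equivalent to a sum of backward differences, of total second moment $\|F\|^2-\|TF\|^2$. Reflection treats the input. Thus $[F-TF]\le2\|F\|$. With $m=\lceil n^{1/3}\rceil$ and $\bar T=m^{-1}\sum_{t=0}^{m-1}T^t$, it follows that
$$[F]\le m\|F\|+[\bar TF].\tag{12}$$

**Step 3: weighted norms.** Write $F=\sum_JF_J$ for the orthogonal Hoeffding decomposition. Here $F_J$ depends only on the levels in $J$ and is centred in each of them. Let $\mathcal NF=\sum_J|J|F_J$, and put $\|F\|_\theta=\|e^{\theta\mathcal N}F\|$ for $0\le\theta\le1$. The operator $P$ preserves and contracts each component.

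For swap $i$, define $\iota:L^2(\pi_{i-1})\to L^2(\pi_i)$ by $\iota b=b-\pi_i(b)+\pi_{i-1}(b)$. Define the *free swap* by
$$a(x)b(y)\mapsto(\iota b)(x)\,(\iota^{-1}a)(y).$$
The true and free swaps fix constants and preserve means, and they differ by $O(\delta)$ in norm. The free swap simply exchanges the two levels in each index set $J$. Let $S_0$ and $T_0$ be $S$ and $T$ built from free swaps.

Decompose $L^2(\Pi)$ according to which swaps of the layer meet $J$. These blocks are orthogonal, and are preserved by $\mathcal N$, $S$ and $S_0$. On a block with $k$ such swaps, $k\le\mathcal N$. There $S$ and $S_0$ are tensor products of $k$ factors, each of $\theta$-norm at most $1+C\delta$, and corresponding factors differ by at most $C\delta$. Hence
$$\|SF\|_\theta,\ \|S_0F\|_\theta\le\|e^{C\delta\mathcal N}F\|_\theta,\qquad\|(S-S_0)F\|_\theta\le C\delta\,\|\mathcal Ne^{C\delta\mathcal N}F\|_\theta .\tag{13}$$
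The same bounds hold for $S'$.

**Step 4: adjacent replicas separate.** Call $J$ *paired* if it contains both levels of some swap in $S$. Let $Q$ project onto the paired components. We claim that if $F=QF$ and $Cm\delta\le s\le\theta$, then
$$\|\bar TF\|_{\theta-s}\le Cs^{-1}n^{-1/6}\|F\|_\theta .\tag{14}$$

Telescoping (13) gives $\|(T^t-T_0^t)F\|_{\theta-s}\le Cm\delta s^{-1}\|F\|_\theta$ for $t<m$. Also $m\delta\le Cn^{-1/6}$. It remains to treat the free dynamics.

The operator $T_0$ moves index sets by the product $\tau$ of the odd and even exchanges, which is an $(n+1)$-cycle. Label the levels by $\mathbb Z_{n+1}$ so that $\tau$ adds one. The exchange associated with $S$ conjugates $\tau$ to its inverse, so it is a reflection $j\mapsto j_0-j$. Levels $j+t$ and $j'+t$ can therefore share a swap only if $j+j'+2t=j_0$. This holds for at most two values of $t<m$.

Thus, for each $J$, at most $|J|^2$ of the sets $\tau^{-t}J$ with $t<m$ are paired. By Cauchy–Schwarz,
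$$\Big\|\Big(\frac1m\sum_{t<m}T_0^tF\Big)_J\Big\|^2\le\frac{|J|^2e^{Cm\delta|J|}}{m^2}\sum_{t<m}\|F_{\tau^{-t}J}\|^2 .$$
Multiply by $e^{2(\theta-s)|J|}$ and sum over $J$. The result is at most $Cs^{-2}m^{-1}\|F\|_\theta^2$, which proves (14).

**Step 5: unpaired components.** On one swap, take $Y=a(x)+b(y)$ with $a$ and $b$ centred, and let $z=a+b$. Then
$$\langle Y,(I+S)Y\rangle=\tfrac12\mathbb E\big[\alpha\,(z(x)+z(y))^2\big]+2\,\mathbb E\big[(1-\alpha)Y^2\big].$$
The first term is at least $c\|z\|^2$. Moreover $a(x)-a(y)=Y-z(y)$, and Lemma 1 with (1) gives
$$\mathbb E\big[(1-\alpha)(a(x)-a(y))^2\big]\ge c\|a\|^2/(\kappa n).$$
Together these imply $\langle Y,(I+S)Y\rangle\ge c\|Y\|^2/(\kappa n)$.

The compression of $S$ to the range of $I-Q$ is the tensor product of the compressions of its swaps to functions of degree at most one. It therefore commutes with $\mathcal N$ and has spectrum in $[-1+c/(\kappa n),1]$.

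Given $F$, we can thus solve $(I-Q)(I+S)Y=(I-Q)F$ with $QY=0$ and $\|Y\|_\theta\le C\kappa n\|F\|_\theta$. Since $QS_0Y=0$, the remainder is
$$\hat F=F-(I+S)Y=QF-Q(S-S_0)Y,$$
which has only paired components. For $C\delta\le s\le\theta$, (11) and (13) give
$$[F]\le C\sqrt{\kappa n}\,\|F\|+[\hat F],\qquad\|\hat F\|_{\theta-s}\le C\kappa^2s^{-1}\|F\|_\theta .\tag{15}$$

**Step 6: iteration.** Take $k=\lceil C_1\kappa\rceil$ and $s=1/(4k)$, where $C_1$ is chosen so that $2^k$ exceeds the factor $e^{C\kappa}$ in (10). Combining (12), (14) and (15) gives, for $2s\le\theta$,
$$[F]\le C\big(\sqrt{\kappa n}+\kappa^3n^{1/3}\big)\|F\|_\theta+[\bar T\hat F],\qquad\|\bar T\hat F\|_{\theta-2s}\le C\kappa^4n^{-1/6}\|F\|_\theta .$$
When $n\ge C_0\kappa^{24}$ with $C_0$ large, the conditions on $s$ hold, $\kappa^3n^{1/3}\le\sqrt n$, and the last coefficient is at most $1/2$.

Apply this $k$ times, starting from $\theta=1/2$, and bound the final remainder by (10). Summing the geometric series gives
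$$[F]\le C\sqrt{\kappa n}\,\|F\|_{1/2}.\tag{16}$$

Finally, let $\Psi=\sum\psi_i$ over the swaps of $S$, and put $A^2=\sum\|\psi_i\|^2$. The vanishing integrals and $|1/h_i-1|\le C\delta$ show that $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ has degree one and norm at most $C\delta A$, while $\Psi_2$ is paired, has degree two and has norm at most $A$. By (12), (14) with $\theta=1$ and $s=1/2$, and (16),
$$[\Psi]\le mA+C\sqrt{\kappa n}\,\big(n^{-1/6}+\delta\big)A\le C\kappa^{1/2}n^{1/3}A .\qquad∎$$
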